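# THE ORACLE COMPLEXITY OF CONVEX FUNCTIONS WITH FEW KINKS ALONG EVERY SEGMENT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Rates of gradient-type methods are usually derived from an upper bound on the objective near the current point. Let a convex function $f$ have a minimizer within Euclidean distance $R$ of the starting point. If its gradient is $L$-Lipschitz, then
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2,\tag{1.1}$$
and in high dimension accuracy $\varepsilon$ costs $\Theta(\sqrt{LR^2/\varepsilon})$ oracle calls. If we know only that the subgradients are bounded by $M$, the cost is $\Theta(M^2R^2/\varepsilon^2)$ [3, 4]. Inexact oracles and universal methods [5, 6] connect these two cases by adding an error term to (1.1).

Stonyakin [1, 2] proposed to measure nonsmoothness along segments. In his class, each segment contains a finite or countable set of points of nondifferentiability. The gradient is $L$-Lipschitz between these points, and the diameters of the subdifferentials at them have a bounded sum. This gives (1.1) with an additional term $\Delta\|y-x\|$, and leads in [1] to the estimate
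$$O\Big(\Big(\frac{LR^2}{\varepsilon}+\frac{\Delta^2R^2}{\varepsilon^2}\Big)\ln\Big(2+\frac{\Delta^2}{\varepsilon L}\Big)\Big).\tag{1.2}$$
Even a single jump makes (1.2) of order $\varepsilon^{-2}$. Yet the experiments in [1] show much faster convergence on two problems that have only a few kinks on each segment. This raises a question: does information about one-dimensional restrictions alone allow a black-box method to beat $\varepsilon^{-2}$ in every dimension?

The closest results use multidimensional information. Zhang and Sra [8] assume that the whole domain is covered by $p$ unknown regions of smoothness, and prove linear convergence under quadratic growth with modulus $\mu$. Lin and Zhang [9] improve their bound to $O(p\sqrt{L/\mu}\ln(1/\varepsilon))$. However, $p$ can be exponential in the number of kinks on a segment: a sum of $k$ absolute values has up to $2^k$ regions. Gladin [10] obtains fast rates when the observed subgradients lie near a fixed subspace of small dimension. Diakonikolas and Guzmán [7] use the local variation of the subgradient, so their bounds depend on the sizes of the jumps.

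We answer the question and determine the complexity up to logarithms. Suppose that on every segment $f$ has at most $k$ kinks, of any size, and is $L$-smooth between them. In the nondegenerate range of parameters, the number of oracle calls that is necessary and sufficient in high dimension is
$$\widetilde\Theta\Big(k\sqrt{LR^2/\varepsilon}\Big).\tag{1.3}$$
Here and below a tilde hides powers of logarithms of the problem parameters. In particular, the Lipschitz constant of $f$ enters only through a logarithm.

The main results are the following.

— In Section 2 we introduce a model of the objective that requires only one good direction in each subspace of a given dimension. We give a method whose complexity under this model does not depend on the dimension of the space (Theorem 2.1).

— In Section 3 we show that few kinks on segments force such a model to exist (Theorem 3.1). This remains true with infinitely many additional jumps of small total size (Theorem 3.2). The upper bound in (1.3) follows. So does the rate $\widetilde O(\varepsilon^{-1/2})$ for functions of Stonyakin's class whose jumps decay geometrically, uniformly over segments.

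— In Section 4 we prove the lower bound in (1.3), for randomized methods as well (Theorem 4.1).

— In Section 5 we treat the Polyak–Łojasiewicz condition. For functions with finitely many kinks on segments we remove the error floor present in [1], also in a nonconvex case (Theorem 5.1).

## 2. The concept of a $(d,\Delta,L)$-model and a rate estimate for a method of inscribed ellipsoids

We minimize a convex function $f:\mathbb R^n\to\mathbb R$ on a closed convex set $Q$. We are given $x^0\in Q$ and $R$ such that $\|x_*-x^0\|\le R$ for some minimizer $x_*$, and we write $f^*=f(x_*)$. After intersecting $Q$ with the ball of radius $R$ about $x^0$, we assume that $Q$ lies in this ball. At $y\in Q$ the oracle returns $f(y)$ and a subgradient of norm at most $M$. Put $\Lambda=\ln(2+MR/\varepsilon)$.

**Definition 2.1.** The function $f$ *admits a $(d,\Delta,L)$-model* if, for every $x$, every $r>0$ and every $d$-dimensional linear subspace $E$, there is $u\in E$ with $\|u\|=r$ and
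$$f(x+u)\le f(x)+\Delta r+\frac L2r^2.\tag{2.1}$$

**Example 2.1.** If (1.1) holds with the additional term $\Delta\|y-x\|$, then $f$ admits a $(1,\Delta,L)$-model. It is enough to choose the sign of $u$ so that the linear term is nonpositive.

The method below never needs to find the vectors $u$. It is a regularized version of the method of inscribed ellipsoids [11], with a regularizer of the kind used in confidence-weighted learning [12]. The averaging step comes from accelerated level methods [9, 13].

> **Algorithm 1. Halving the residual.**
>
> **Input:** $x\in Q$ and $G>0$ with $f(x)-f^*\le G$; positive integers $K,T$.
>
> Set $s=R/\sqrt{KT}$ and start with an empty list of cuts. Repeat the following steps $24KT$ times.
>
> 1. Minimize
> $$\Phi(z,B)=\frac{\|z-x^0\|^2}{2s^2}+\frac12\operatorname{tr}(B^2-I)-\ln\det B$$
> over $z\in Q$ and symmetric $B\succ0$, subject to $\langle g_t,z-z_t\rangle+s\|Bg_t\|\le0$ for every stored cut $(z_t,g_t)$. If this problem is infeasible, stop.
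> 2. Call the oracle at $y=x+(z-x)/K$, obtaining $f(y)$ and $g\in\partial f(y)$.
> 3. If $f(y)\le f(x)-G/(4K)$, set $x:=y$. Otherwise store the cut $(z,g)$.
>
> **Output:** $x$.

We need the following case of the restricted invertibility theorem [14, Theorem 2]. If $v_1,\dots,v_p\in\mathbb R^{4q}$ and $\sum_tv_tv_t^\top=I$, then some $q$ of these vectors have a Gram matrix with least eigenvalue at least $q/p$.

**Theorem 2.1.** *Let $f$ admit a $(d,\Delta,L)$-model, and let*
$$K\ge\max\Big\{14\sqrt{\frac{LR^2}{G}},\ \Big(\frac{56\Delta R}{G}\Big)^2\Big\},\qquad T\ge320\,d\ln\Big(2+\frac{16M^2R^2}{G^2}\Big).\tag{2.2}$$
*Then the output of Algorithm 1 satisfies $f(x)-f^*\le G/2$. Consequently, accuracy $\varepsilon$ is reached after*
$$O\Big(d\Lambda\Big(\Lambda+\sqrt{\frac{LR^2}{\varepsilon}}+\frac{\Delta^2R^2}{\varepsilon^2}\Big)\Big)\tag{2.3}$$
*oracle calls.*

*Proof.* Suppose that the output has residual greater than $G/2$. Since $f(x)$ never increases, this holds throughout the run. Hence $x$ is updated fewer than $2K$ times.

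1\. Consider a cut $(z_t,g_t)$ stored at the query point $y_t$ while the current point is $x$. Put $c=x+(x_*-x)/K$. By convexity $f(c)<f(x)-G/(2K)$, so
$$f(y_t)>f(c)+\frac G{4K},\qquad \langle g_t,z_t-x_*\rangle=K\langle g_t,y_t-c\rangle>\frac G4 .$$
Put $a_t=g_t/\langle g_t,z_t-x_*\rangle$. Then $\|a_t\|\le4M/G$, and the constraint becomes
$$\langle a_t,z-x_*\rangle+s\|Ba_t\|\le1.$$
The point $x_*$ with a small matrix $B$ is strictly feasible. The algorithm therefore does not stop early, and it stores $N>22KT$ cuts.

Let $\rho=7R/\sqrt K$. By (2.2), $\Delta\rho/K+L\rho^2/(2K^2)\le G/(4K)$. Apply (2.1) at $c$ with $r=\rho/K$. Every $d$-dimensional subspace then contains a vector $u$ with $\|u\|=\rho$ and $f(c+u/K)<f(y_t)$, simultaneously for all cuts stored with this $x$. The subgradient inequality gives
$$\langle a_t,u\rangle<1\quad\text{for all these cuts.}\tag{2.4}$$

2\. Take a group of at most $T$ cuts stored with the same $x$, and let $A=\sum_ta_ta_t^\top$. We claim that fewer than $8d$ eigenvalues of $A$ exceed $T/\rho^2$.

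Otherwise, let $V$ be spanned by $8d$ eigenvectors with such eigenvalues. Let $A_V$ be the restriction of $A$ to $V$, and let $P_V$ be the orthogonal projection onto $V$. The vectors $v_t=A_V^{-1/2}P_Va_t$ satisfy $\sum_tv_tv_t^\top=I_V$. Choose $v_1,\dots,v_{2d}$ by restricted invertibility. For $w\ne0$ in their span and $u=A_V^{-1/2}w$,
$$\sum_{i=1}^{2d}\langle a_i,u\rangle^2=\sum_{i=1}^{2d}\langle v_i,w\rangle^2\ge\frac{2d}T\|w\|^2>\frac{2d}{\rho^2}\|u\|^2.$$
These vectors $u$ span a space of dimension $2d$. The equations $\langle a_{2i-1}+a_{2i},u\rangle=0$, $i=1,\dots,d$, define a subspace of it of dimension at least $d$. By (2.4), that subspace contains $u$ with $\|u\|=\rho$ and $|\langle a_i,u\rangle|<1$ for all $i\le2d$. This contradicts the last display and proves the claim.

Since $A$ has rank at most $T$ and $s^2T=R^2/K$,
$$\ln\det(I+s^2A)\le8d\ln\Big(1+\frac{16M^2R^2}{G^2}\Big)+\frac{s^2T^2}{\rho^2}\le\frac T{40}+\frac T{49}\le\frac T{20}.$$
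All $N$ cuts can be divided into at most $N/T+2K$ such groups. The pair $z=x_*$, $B=(I+s^2\sum_ta_ta_t^\top)^{-1/2}$, with the sum taken over all cuts, is feasible and has $B\preceq I$. Also $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for $X,Y\succeq0$. Thus, with all $N$ cuts present,
$$\min\Phi\le\frac{KT}2+\frac12\Big(\frac NT+2K\Big)\frac T{20}=\frac N{40}+\frac{11}{20}KT.\tag{2.5}$$

3\. We show that each cut raises $\min\Phi$ by at least $1/20$. Rescale the space so that $s=1$. Let $(z,B)$ and $(z',B')$ be the minimizers before and after the cut, and put $e=z'-z$. Normalize every cut vector so that $h_t=Bg_t$ has norm one.

By strict feasibility there are Lagrange multipliers $\lambda_t\ge0$ for the old problem. Differentiating its Lagrangian with respect to $B^2$ and $z$ gives
$$B^{-2}=I+\sum_t\lambda_tg_tg_t^\top,\qquad \Big\langle z-x^0+\sum_t\lambda_tg_t,\ e\Big\rangle\ge0.\tag{2.6}$$
Only indices with $\lambda_t>0$ are used below. Put
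$$C=(B^{-1}B'^2B^{-1})^{1/2},\quad \alpha_t=\langle g_t,e\rangle,\quad \sigma_t=\|Ch_t\|=\|B'g_t\|,\quad \xi_t=1-\alpha_t-\sigma_t .$$
Complementary slackness and feasibility of $(z',B')$ give $\xi_t\ge0$. From (2.6) we have $\sum_t\lambda_th_th_t^\top\preceq I$, so
$$\sum_t\lambda_t(\sigma_t-1)^2\le\|C-I\|_F^2.\tag{2.7}$$
We also have $\operatorname{tr}(B'^2-B^2)=\operatorname{tr}(C^2-I)-\sum_t\lambda_t(\sigma_t^2-1)$ and $-\alpha_t-\frac12(\sigma_t^2-1)=\xi_t-\frac12(\sigma_t-1)^2$. Together with (2.6) and (2.7), these identities yield
$$\Phi(z',B')-\Phi(z,B)\ge\frac12\|e\|^2+\sum_t\lambda_t\xi_t+\operatorname{tr}(C-I)-\ln\det C.\tag{2.8}$$

Let $\nu=\|B^{-1}e\|$. Then $\nu^2=\|e\|^2+\sum_t\lambda_t\alpha_t^2$. Moreover, $|\alpha_t|\le\nu$ and $|\alpha_t|\le\xi_t+|\sigma_t-1|$. The Cauchy–Schwarz inequality and (2.7) give
$$\nu\le\|e\|+\sum_t\lambda_t\xi_t+\|C-I\|_F.$$
The new cut says that $\langle g,e\rangle+\|B'g\|\le0$. With $\|Bg\|=1$, this implies $\nu\ge1-\|C-I\|_F$. Therefore
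$$1\le\|e\|+\sum_t\lambda_t\xi_t+2\|C-I\|_F.\tag{2.9}$$
Suppose that the right side of (2.8) is at most $1/20$. Then every eigenvalue $\gamma$ of $C$ is at most $3/2$, and so $\gamma-1-\ln\gamma\ge(\gamma-1)^2/3$. Hence $\frac12\|e\|^2+\frac13\|C-I\|_F^2\le\frac1{20}$. The right side of (2.9) is then at most $\sqrt{14/20}+1/20<1$, a contradiction.

4\. Initially $\min\Phi=0$. Step 3 and (2.5) give $N\le22KT$, contrary to step 1. This proves the first assertion. For the second, apply the algorithm successively with $G=MR,\,MR/2,\dots$ while $G>\varepsilon$, taking the least integers allowed by (2.2). ∎

**Remark 2.1.** The parameters $d,\Delta,L$ need not be known. For $j=0,1,2,\dots$, make one pass through the values of $G$. For each $G$, run Algorithm 1 successively with all pairs $(K,T)=(2^i,2^{j-i})$, $0\le i\le j$. No run increases $f$. A pass therefore succeeds once one of its pairs satisfies (2.2) for all $G>\varepsilon$. This multiplies the bound $N$ in (2.3) by $O(\Lambda\ln N)$.

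**Remark 2.2.** We count oracle calls only. The auxiliary problem in step 1 is convex. By (2.6), its optimal matrix is the identity on the orthogonal complement of the stored subgradients.

## 3. On the applicability of the method to functions with few kinks along segments

For a segment with unit direction $v$, write $\varphi(t)=f(x+tv)$. The distributional derivative $\varphi''$ is a nonnegative measure. A *kink* on the segment is an interior point at which $\varphi$ is not differentiable.

**Definition 3.1.** A convex function $f$ belongs to $\mathcal K(k,\Delta,L)$ if on every segment there are at most $k$ exceptional points such that
$$\varphi''(\Omega)\le L|\Omega|+\Delta$$
for every open set $\Omega$ of parameter values that avoids them. Here $|\Omega|$ is Lebesgue measure.

For $\Delta=0$ this means that there are at most $k$ kinks and that $\varphi'$ is $L$-Lipschitz between them. A function of Stonyakin's class belongs to $\mathcal K(k,\Delta_k,L)$, where $\Delta_k$ bounds, on every segment, the sum of all but the $k$ largest subdifferential diameters. The two test problems of [1] also fit Definition 3.1.

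**Problem 1** (sum of distances to unit balls). Let $f(x)=\sum_{i=1}^m(\|x-a_i\|-1)_+$. A line meets each sphere at most twice, and each term has curvature at most one away from its sphere. Thus $f\in\mathcal K(2m,0,m)$.

**Problem 2** (smallest enclosing ball). Let $f(x)=\max_{i\le m}\|x-a_i\|$, with optimal radius $r_*>0$. On a line the squared distances differ by affine functions, and the largest distance is at least $r_*$. Thus $f\in\mathcal K(m-1,0,1/r_*)$.

We now pass from segments to subspaces.

**Theorem 3.1.** *Every $f\in\mathcal K(k,0,L)$ admits a $(k+1,0,L)$-model.*

*Proof.* We prove the following statement by induction on $d\ge1$. Let $f\in\mathcal K(k,0,L)$ be defined on a $d$-dimensional Euclidean space, and suppose that for some $x$ and $r$
$$\min_{\|u\|=r}f(x+u)>f(x)+\frac L2r^2.\tag{3.1}$$
Then there are arbitrarily short segments on which $f$ has at least $d$ kinks. The theorem follows by taking $d=k+1$.

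1\. Choose $L'>L$ for which (3.1) still holds. The function $f(x+u)-\frac{L'}2\|u\|^2$ attains its minimum over $\|u\|\le r$ at an interior point $u_0$. Put $z=x+u_0$ and define the sublinear function
$$h(v)=f'(z;v)-L'\langle u_0,v\rangle .$$
For a unit vector $v$ and small $t>0$, there is no kink strictly between $z$ and $z+tv$. Minimality of $u_0$ therefore gives $0\le th(v)-\frac12(L'-L)t^2$, so $h(v)>0$. By compactness, $c\|v\|\le h(v)\le C\|v\|$ for some $0<c\le C$.

Up to a linear term, $h$ is the limit as $s\downarrow0$ of the functions $(f(z+sv)-f(z))/s$, which belong to $\mathcal K(k,0,sL)$. Suppose that, along a sequence $s\to0$, they have at most $k'$ kinks on a fixed segment. Pass to a subsequence along which the kinks converge. The limit is then piecewise affine on that segment, with at most $k'$ kinks.

Consequently $h\in\mathcal K(k,0,0)$. Also, if $h$ has $d$ kinks on a segment $\Sigma$, then $f$ has at least $d$ kinks on $z+s\Sigma$ for all small $s$. It remains to find such a segment $\Sigma$.

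2\. For $d=1$, the origin is a kink of $h$. Let $d\ge2$, and restrict $h$ to an affine hyperplane at distance one from the origin. The restriction is coercive, so it satisfies (3.1) with $L=0$ and large $r$. By induction, it has $d-1$ kinks on a segment of length less than $\beta/2$, where $\beta=c/C$.

On the two-dimensional linear span of this segment, $h$ is homogeneous and piecewise linear, so its kinks form rays. Choose the polar angle so that the $d-1$ rays just found have angles in $[-\beta/2,0]$.

There is another such ray with angle in $(0,\pi-\beta)$. Otherwise $h$ would be linear on the sector between the unit vectors $u_1,u_2$ with angles $0$ and $\pi-\beta$, and
$$2c\le h(u_1)+h(u_2)=h(u_1+u_2)\le C\beta=c.$$
The $d$ rays lie in an open half-plane. A segment crossing all of them is the required $\Sigma$. ∎

This proof passes to infinitesimal scales, and it does not survive a positive remainder $\Delta$. For that case we use a topological argument. It is inspired by Gromov's proof of Dvoretzky's theorem for planar sections, reported in [15]. We need Dold's theorem [16]: if a nontrivial finite group acts freely on spheres $S^a$ and $S^b$ with $a>b$, then there is no continuous equivariant map $S^a\to S^b$.

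**Theorem 3.2.** *Every $f\in\mathcal K(k,\Delta,L)$ admits a $(192(k+1)^2,16\Delta,56L)$-model.*

*Proof.* Identify a subspace $E$ of the stated dimension isometrically with $\mathbb C^{96(k+1)^2}$. Let $\eta$ be the minimum of $f(x+u)-f(x)$ over $u\in E$, $\|u\|=r$. We may assume that $\eta>0$.

Choose a prime $q$ between $24(k+1)$ and $48(k+1)$. Put $p=4(k+1)$ and $\theta_a=2\pi a/q$, so that $\theta_p\le\pi/3$. For a unit vector $z\in E$, form the array
$$f\big(x+r\sec\theta_a\,e^{i\theta_b}z\big),\qquad 1\le a\le p,\quad b\in\mathbb Z_q,$$
and subtract from each row its mean. This defines a $\mathbb Z_q$-equivariant map into a space of dimension $p(q-1)<\dim E$. Since $q$ is prime, cyclic shifts act freely on the nonzero vectors of that space. By Dold's theorem the map has a zero $z$.

Put $\varphi(t)=f(x+rz+t\,iz)$, $\phi(\rho)=f(x+\rho z)$ and $t_a=r\tan\theta_a$. Comparing the entries $b=a$ and $b=0$, we obtain
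$$\varphi(t_a)=\phi\Big(\sqrt{r^2+t_a^2}\Big),\qquad 0\le a\le p.\tag{3.2}$$
On $[r,\infty)$ the function $\phi$ is convex with slope at least $\eta/r$. Hence $\phi(\sqrt{r^2+t^2})-(\eta/r)\sqrt{r^2+t^2}$ is convex in $t$.

The chord of $\sqrt{r^2+t^2}$ over $[t_a,t_{a+1}]$ has slope $\sin(\theta_a+\pi/q)/\cos(\pi/q)$. By (3.2), the slopes of the two chords of $\varphi$ meeting at $t_a$ differ by at least $(2\eta/r)\cos\theta_a\tan(\pi/q)$. Thus
$$\varphi''\big((t_{a-1},t_{a+1})\big)\ge\frac{\pi\eta}{qr},\qquad 1\le a<p.$$
The odd values of $a$ give $2k+2$ disjoint intervals in $(0,\sqrt3\,r)$. At least $k+1$ of them contain no exceptional point. Summing over these gives $\eta/(16r)\le\Delta+\sqrt3\,Lr$, which implies the assertion. ∎

Combining these results with Theorem 2.1 gives our upper bounds.

**Theorem 3.3.** *In every dimension, accuracy $\varepsilon$ is reached deterministically after*
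$$O\Big((k+1)\Lambda\Big(\Lambda+\sqrt{\frac{LR^2}\varepsilon}\Big)\Big)\tag{3.3}$$
*oracle calls if $f\in\mathcal K(k,0,L)$, and after*
$$O\Big((k+1)^2\Lambda\Big(\Lambda+\sqrt{\frac{LR^2}\varepsilon}+\frac{\Delta^2R^2}{\varepsilon^2}\Big)\Big)\tag{3.4}$$
*oracle calls if $f\in\mathcal K(k,\Delta,L)$.*

**Remark 3.1.** The proofs use only segments within distance $15R$ of $x^0$. For Stonyakin's class, (3.4) holds for every $k$ with $\Delta=\Delta_k$, and the procedure of Remark 2.1 attains the best of these bounds up to logarithms. If $\Delta_k\le\Delta_0e^{-ck}$, take $k=\lceil c^{-1}\ln(2+\Delta_0R/\varepsilon)\rceil$. For fixed $c>0$ the complexity is then $\widetilde O(1+\sqrt{LR^2/\varepsilon})$, although a segment may contain infinitely many kinks.

## 4. A lower bound: the number of kinks multiplies the smooth complexity

A maximum of $k$ affine functions can require $\Omega(k)$ calls, and a smooth function can require $\Omega(\sqrt{LR^2/\varepsilon})$ calls. We show that these costs can multiply.

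The construction starts from the maximum of coordinates used by Nemirovski and Yudin [3]. That function has too many kinks on some lines. We bend its affine pieces and cover their intersections by a smooth function. This function depends only on coordinates that are far from zero, so it reveals no new direction. The concluding arguments, with a random rotation and an outer wall, follow the ideas of [17, 18].

**Theorem 4.1.** *There are absolute constants $C,c>0$ with the following property. Put $\kappa=LR^2/\varepsilon$ and $\ell_0=\ln(2+k\kappa)$, and suppose that*
$$k\ge C\ell_0^3,\qquad\kappa\ge C\ell_0,\qquad MR/\varepsilon\ge48\,(k\sqrt\kappa)^{1/2}.$$
*In sufficiently large dimension, consider any randomized method making at most $ck\sqrt\kappa/\ell_0^{7/2}$ oracle calls. There is an $M$-Lipschitz function in $\mathcal K(k,0,L)$, with a global minimizer within distance $R$ of $x^0$, on which the error of the method exceeds $\varepsilon$ with probability at least $1/2$. The queries are unrestricted, and the oracle may return the value and the whole subdifferential.*

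*Proof.* Take $x^0=0$. For positive integers $m,K$, chosen at the end, put
$$N=mK,\qquad R_0=8K\sqrt N,\qquad R_1=4(R_0+m),\qquad\ell=\lceil\log_2R_1\rceil .$$

1\. *A smooth maximum.* For $r>0$ and a vector $w$, let $S_r(w)$ be the unique $\lambda$ with $\|(w-\lambda\mathbf1)_+\|=r$. Its epigraph is convex, and
$$\max_jw_j-r\le S_r(w)\le\max_jw_j.$$
Put $z=(w-S_r(w)\mathbf1)_+$, and call an index $j$ *active* if $z_j>0$. Implicit differentiation of $\|z\|^2=r^2$ shows that $S_r$ has the locally Lipschitz gradient $z/\|z\|_1$. In particular, $S_r$ is nondecreasing. Along a curve $w(\tau)$ with Lipschitz derivative, $\lambda=S_r(w)$ satisfies, almost everywhere,
$$\ddot\lambda=\sum_j\frac{z_j}{\|z\|_1}\ddot w_j+\frac1{\|z\|_1}\sum_{j\text{ active}}(\dot w_j-\dot\lambda)^2.\tag{4.1}$$

2\. *The function.* Put $h_i=2^{|i|}$ and $J_0=[-16\ell,16\ell]$. For $1\le i\le\ell$, put $J_i=[8\ell h_i,16\ell h_i]$ and $J_{-i}=-J_i$. Let $\vartheta$ be the continuous function with $\vartheta(0)=0$ and slope $1+i/(2\ell)$ on $J_i$, continued affinely beyond the last intervals. Then $\vartheta=\max_{|i|\le\ell}\vartheta_i$, where $\vartheta_i$ is its affine piece on $J_i$. Moreover,
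$$\vartheta(\xi)-\vartheta_i(\xi)\ge\frac{\operatorname{dist}(\xi,J_i)}{2\ell},\qquad|i|<\ell.\tag{4.2}$$
For $x\in\mathbb R^N$ define
$$u_{ij}(x)=\vartheta_i(x_j)-\frac jm,\qquad P=\max_{i,j}u_{ij},$$
$$W_i=S_{h_i\sqrt m}\big((u_{ij}+h_i)_{j\le N}\big)\quad(0<|i|<\ell),\qquad W=S_1\big((W_i+1)_{0<|i|<\ell}\big),$$
$$f=\max\{P,\ W,\ -2K\}.$$
These functions are convex and $3/2$-Lipschitz. For $0<|i|<\ell$ we have $W_i\le W$, and
$$W\le\max_{0<|i|<\ell,\ j\le N}(u_{ij}+2h_i).\tag{4.3}$$

We shall repeatedly use the following observation. Let $|i|<\ell$ and $\lambda\ge P(x)$, and suppose that $u_{ij}(x)\ge\lambda-2h_i$. By (4.2), $\operatorname{dist}(x_j,J_i)\le4\ell h_i$. Hence $|x_j|\le20\ell h_i$ and $|\lambda+j/m|\le32\ell h_i$. Thus
$$\text{there are at most }65\ell h_im\text{ such indices }j,\text{ and for }i\ne0\text{ they satisfy }|x_j|\ge4\ell h_i.\tag{4.4}$$

For $0<|i|<\ell$, (4.2) gives $\vartheta_i(0)\le-4h_i$. So $f(0)\le0$ by (4.3).

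Next let $\bar x=-8K\mathbf1$, which has norm $R_0$. We have $\vartheta(-8K)\le-4K$. For each $0<|i|<\ell$, either $\vartheta_i(-8K)+2h_i\le\vartheta(-8K)$, or (4.2) gives $8K\ge4\ell h_i$ and hence $2h_i\le2K$. In both cases $\vartheta_i(-8K)+2h_i\le-2K$. Therefore $f(\bar x)=-2K=\min f$.

3\. *Curvature.* Consider a point where $W\ge P$. If $i$ is active in $W$, then $W_i>W-1$. If, in addition, $j$ is active in $W_i$, then
$$u_{ij}>W-2h_i,\qquad z_j=u_{ij}+h_i-W_i\le2h_i.$$
So (4.4) applies to these indices, and $\|z\|_1\ge\|z\|^2/(2h_i)=mh_i/2$.

Along a line traversed with speed at most one, $\|(\dot u_{ij})_j\|\le3/2$. It follows that $|\dot W_i|\le3/\sqrt m$ for active $i$, and hence $|\dot W|\le3/\sqrt m$. By (4.1) and (4.4), almost everywhere on the part of the line where $W\ge P$, and for active $i$,
$$\ddot W_i\le\frac2{mh_i}\Big(\frac92+2\cdot65\ell h_im\cdot\frac9m\Big),\qquad\ddot W\le\max_{i\text{ active}}\ddot W_i+\frac{72\ell}m=O\Big(\frac\ell m\Big).\tag{4.5}$$

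4\. *The number of kinks.* Consider a segment $x+\tau v$ in the ball of radius $R_1$, with $\|v\|\le1$ and a parameter interval of length at most $2R_1$. Write $\varphi(\tau)=f(x+\tau v)$. Say that $u_{ij}$ *touches* if it equals $\varphi$ somewhere on the segment. At a contact point the $j$-th coordinate lies in $J_i$, and $|i|<\ell$ because $8\ell h_\ell>R_1$. We show that only $O(m\ell^3)$ functions touch.

Fix $i$, and let $\sigma_j=(1+i/(2\ell))v_j$ be the slope of $u_{ij}$. It suffices to count touching functions with $\sigma_j\ge0$, since we can reverse the segment. Put those with $\sigma_j\le1/(4R_1)$ in a first class. Divide the others into $O(\ell^2)$ classes, within each of which the slopes differ by a factor of at most $1+\delta$, where $\delta=1/(100\ell)$.

Choose a contact time $\tau_j$ for every member of a class. Let $\tau'=\tau_{j'}$ be the latest of them, and put $w=\tau'-\tau_j\ge0$. Since $u_{ij'}\le\varphi$,
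$$\varphi(\tau')\le\varphi(\tau_j)+\sigma_{j'}w,\qquad\text{so}\qquad\varphi(\tau')-u_{ij}(\tau')\le(\sigma_{j'}-\sigma_j)w.\tag{4.6}$$
In the first class the last expression is at most $1/2$.

In any other class, use the next affine piece $u_{i+1,j}$. At $\tau_j$ it is at least $\varphi(\tau_j)-|J_i|/(2\ell)\ge\varphi(\tau_j)-16h_i$. Its slope is at least $\sigma_j(1+1/(3\ell))$. It lies below $\varphi$ at $\tau'$, so (4.6) gives
$$\Big(\frac1{3\ell}-\delta\Big)\sigma_jw\le16h_i,\qquad\text{and hence}\qquad\delta\sigma_jw\le\frac{48}{97}h_i .$$

In every class, therefore, all members satisfy $u_{ij}(\tau')\ge\varphi(\tau')-h_i/2$ at the same time $\tau'$. For $i\ne0$ we have $\varphi\ge W_i$, so each member contributes at least $h_i^2/4$ to the sum $\|z\|^2=mh_i^2$ defining $W_i$. The class then has at most $4m$ members. For $i=0$ it has at most $65\ell m$ members, by (4.4). Summing over the classes and over $i$ gives $O(m\ell^3)$.

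The contact set of an affine minorant of a convex function is an interval. Remove the endpoints of all contact intervals, including that of the constant $-2K$. On each remaining interval, either $\varphi$ is affine or $f=W>P$. By (4.5), $\varphi'$ is $O(\ell/m)$-Lipschitz on each of them.

5\. *Extension to the whole space.* Let $U$ be an $n\times N$ matrix with orthonormal columns $U_j$. Put
$$V(y)=3\|y\|-R_1,\qquad F(y)=S_m\big(f(U^\top y)+m,\ V(y)+m\big).$$
The function $F$ is convex and $3$-Lipschitz, and $F(y)\ge f(U^\top y)$. Recall that $-2K\le f(x)\le\frac32\|x\|$. If $\|y\|\le R_0+m$, then $V(y)+m\le f(U^\top y)$, so $F(y)=f(U^\top y)$. If $\|y\|\ge R_1$, then $f(U^\top y)+m\le V(y)$, so $F(y)=V(y)$.

In particular, $U\bar x$ is a global minimizer of $F$, of norm $R_0$ and with value $-2K$. Where $V$ is active, its curvature is at most $3/m$. The last term of (4.1) is $O(1/m)$. Step 4 now gives
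$$F\in\mathcal K\big(O(m\ell^3),\,0,\,O(\ell/m)\big).\tag{4.7}$$

6\. *The information given by the oracle.* Fix $t\le N$, and consider the open convex set on which $|x_j|<1/(4m)$ for all $j\ge t$. On this set no $u_{ij}$ with $j>t$ attains the maximum in $P$, since $x_j-j/m<x_t-t/m$. Wherever $W\ge P$, step 3 and (4.4) show that $\partial W/\partial x_j=0$ for $j\ge t$. All subgradients of $f$ on this set thus vanish in the coordinates $j>t$. Consequently, on this set,
$$f(x)=f(x_1,\dots,x_t,0,\dots,0),\qquad f(x)\ge x_t-\frac tm>-K-\frac14 .\tag{4.8}$$

Choose $U$ uniformly at random, with $n\ge N+32N^2m^2R_1^2$. Define $F_t$ like $F$, but with the coordinates of $U^\top y$ after the $t$-th replaced by zero. Consider a method with $N-1$ queries $y^1,\dots,y^{N-1}$ and output $y^N$. Simulate it by answering its $t$-th query according to $F_t$.

In this simulation $y^t$ depends only on $U_1,\dots,U_{t-1}$ and on the random seed. For $j\ge t$, Chebyshev's inequality gives
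$$\Pr\Big\{\|y^t\|\le R_1,\ |\langle U_j,y^t\rangle|\ge\frac1{4m}\Big\}\le\frac{16m^2R_1^2}{n-N}.$$
With probability at least $1/2$, none of these events occurs. Then $F=F_t$ in a neighborhood of every $y^t$. This follows from (4.8) if $\|y^t\|\le R_1$, and from $F=F_t=V$ otherwise.

By induction on $t$, the simulation coincides with the true run. Its output satisfies $F(y^N)>-K-1/4$, so its error exceeds $K/2$. By averaging, some fixed $U$ gives this error with probability at least $1/2$.

7\. *Scaling.* The function $(2\varepsilon/K)F(R_0y/R)$ has a minimizer of norm $R$ and Lipschitz constant at most $48\sqrt N\,\varepsilon/R$. By (4.7), it belongs to $\mathcal K(O(m\ell^3),0,O(\ell K^2\varepsilon/R^2))$. Take
$$m=\lfloor c'k/\ell_0^3\rfloor,\qquad K=\lfloor c'\sqrt{\kappa/\ell_0}\rfloor$$
with a small absolute constant $c'$. For sufficiently large $C$ both integers are positive, and $\ell=O(\ell_0)$. The function then has all the required properties, and $N=\Omega(k\sqrt\kappa/\ell_0^{7/2})$. ∎

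**Remark 4.1.** The restrictions in Theorem 4.1 exclude only degenerate cases. If $k$ or $\kappa$ is smaller than required, one of the two classical bounds mentioned at the start of this section already matches (3.3) up to logarithms. If $M$ is smaller than required, the subgradient bound $O(M^2R^2/\varepsilon^2)$ is already $O(k\sqrt\kappa)$.

**Remark 4.2.** The classical hard function $M\max_j(\langle U_j,y\rangle-b_j)$ belongs to $\mathcal K(k,2M/\sqrt{k+1},0)$. Indeed, along a unit direction at most $k$ of its slopes exceed $M/\sqrt{k+1}$ in absolute value, and at most $k$ kinks are adjacent to such pieces. The lower bound $\Omega(M^2R^2/\varepsilon^2)$ for this function [3, 17] thus gives $\Omega((k+1)\Delta^2R^2/\varepsilon^2)$ on $\mathcal K(k,\Delta,0)$ when $\varepsilon\le\Delta R$. So (3.4) is optimal on $\mathcal K(k,\Delta,L)$ up to a factor $k+1$ and logarithms.

## 5. Minimization of functions with kinks under gradient domination

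Let $Q=\mathbb R^n$, let $f$ attain its minimum, and assume the Polyak–Łojasiewicz condition
$$f(x)-f^*\le\frac{\|g\|^2}{2\mu}\qquad\text{for all }x\text{ and all }g\in\partial f(x),\tag{5.1}$$
where $0<\mu\le L$. When only $f+\frac L2\|\cdot\|^2$ is convex, we define $\partial f(x)=\partial(f+\frac L2\|\cdot\|^2)(x)-Lx$. In [1], nonsmoothness limits the guaranteed accuracy under gradient domination to a level of order $\Delta^2/\mu$. With finitely many kinks on segments there is no such limit.

Let $f(x^0)-f^*\le G_0$. Let $M$ bound the subgradients within distance $\sqrt{2G_0/\mu}$ of the set $\{f\le f(x^0)\}$, and put
$$\Lambda_1=\ln\Big(2+\frac L\mu+\frac{G_0+M^2/\mu}{\varepsilon}\Big).$$

**Theorem 5.1.** *Assume (5.1).*

*(i) If $f\in\mathcal K(k,0,L)$, then accuracy $\varepsilon$ is reached after $O((k+1)\sqrt{L/\mu}\,\Lambda_1^2)$ oracle calls.*

*(ii) If $f+\frac L2\|\cdot\|^2\in\mathcal K(k,0,2L)$, with $f$ possibly nonconvex, then $O((k+1)(L/\mu)\Lambda_1^3)$ calls suffice.*

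*Proof.* 1. For convex $f$, (5.1) implies $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,\operatorname{Argmin}f)^2$ [19, Theorem 5]. Given a residual bound $G>\varepsilon$, run Algorithm 1 with $x^0=x$ and $R=\sqrt{2G/\mu}$. By Theorems 2.1 and 3.1, the bound is halved with $K=O(\sqrt{L/\mu})$ and $T=O((k+1)\Lambda_1)$. Only $O(\Lambda_1)$ halvings are needed.

2\. In case (ii), let $f(x)-f^*\le G$ with $G>\varepsilon$, and put $\psi(y)=f(y)+L\|y-x\|^2$. This function is $L$-strongly convex and belongs to $\mathcal K(k,0,3L)$. Its minimizer $p$ satisfies $2L(x-p)\in\partial f(p)$. By (5.1) and strong convexity,
$$\psi(p)-f^*\le\frac{3L^2}\mu\|x-p\|^2,\qquad f(x)-\psi(p)\ge\frac L2\|x-p\|^2 .$$
Hence $f(x)-\psi(p)\ge\frac\mu{7L}(f(x)-f^*)$.

Starting from $x$, apply the procedure of part 1 to $\psi$, with initial residual bound $G$ and accuracy $\mu G/(28L)$. The subgradients of $\psi$ at the query points have norm at most $M+O(\sqrt{LG})$, so this takes $O((k+1)\Lambda_1^2)$ calls. The resulting point $y$ has $f(y)\le\psi(y)\le f(x)$. If $f(x)-f^*>G/2$, it also has $f(y)\le f(x)-\mu G/(28L)$. Thus $\lceil14L/\mu\rceil$ such steps halve the bound $G$, and the assertion follows. ∎

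## Conclusion

The number of kinks on a segment controls the dimension-free oracle complexity of a piecewise smooth convex function. Up to logarithms, $k$ kinks multiply the optimal smooth complexity by $k$. The total number of smooth regions does not enter the bound, and the sizes of the jumps enter only logarithmically. A remainder of small jumps contributes only through its total size.

Algorithm 1 pays for these guarantees with memory and arithmetic work. It stores its cuts and solves a determinant optimization problem at each step, whereas the methods of [1] need only gradient steps. We do not know whether (1.3) can be attained with comparably cheap iterations.

Two gaps remain in the estimates. The logarithmic factors in Theorems 3.3 and 4.1 do not match. For $\Delta>0$, the upper bound is quadratic in $k$, while the lower bound is linear. Reducing the dimension in Theorem 3.2 to $O(k+1)$ would close the second gap.
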